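# Choosing the loss and the baseline from the data in robust regression for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xiao, Zhang and Lu (2016) showed that three robust losses estimate a treatment contrast consistently under a misspecified baseline, provided the error is conditionally independent of the treatment. We replace this consistency theorem by a finite-sample oracle inequality. One estimator competes with all Lipschitz convex losses and all working baselines at once, with no moment, density or smoothness condition. It is root-$n$ consistent whenever the contrast is identified, and it comes with a distribution-free confidence set of the same accuracy. We then determine the cost of misspecification. For every log-concave error density we find, up to constant factors, the minimax rate as a function of the dimension, the confidence level, the size of the baseline error and the fraction of outliers. The estimator attains this rate without knowing the density, the baseline error or the outlier fraction.

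*Key words and phrases:* Adaptive estimation; Individualized treatment rules; Minimax rate; Model misspecification; Robust regression.

## 1 Introduction

An individualized treatment rule assigns a treatment to each patient on the basis of covariates. The best rule depends only on the contrast between the treatments. A-learning (Murphy, 2003; Robins, 2004) exploits this and estimates the contrast without a correct model for the baseline outcome. Xiao, Zhang and Lu (2016) carried the idea over to skewed and heavy-tailed responses. Under eight regularity conditions, their Theorems 1 and 3 give consistency for the pinball, Huber and $\epsilon$-insensitive losses. Their Theorem 5 gives asymptotic normality for the pinball loss. These results do not say which loss to use, or how much accuracy a wrong baseline must cost.

Two lines of work bear on these questions. The first is asymptotic. Feng et al. (2024) learn the convex loss with the smallest limiting variance in a correctly specified linear model. Athey et al. (2023) estimate a constant treatment shift efficiently, and Ghosh et al. (2021) analyze the covariate-adjusted rank estimator of Rosenbaum (2002).

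The second line gives finite-sample adaptation to errors that may be irregular (Kao et al., 2024; Compton and Valiant, 2025). For symmetric log-concave errors, Wang and Gao (2026) attain the known-density rate in the location model, and Compton and Schramm (2026) attain it up to logarithms in linear regression. These are the closest results to ours. Both require a correct model with identically distributed errors, so they do not cover a misspecified baseline.

An example shows what is at stake. Suppose the contrast has $p$ coefficients and the errors are exponential. Suppose also that the working baseline is off by at most $\rho\le1$, except for a small fraction $\alpha$ of patients whose untreated outcomes are arbitrary. A fixed pinball loss converges at the root-$n$ rate even if $\rho=\alpha=0$. We show that the optimal error has order
$$\sqrt{\frac pn\Big(\frac pn+\rho+\alpha\Big)} .$$
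The score that we use to attain it depends on $\rho$ and $\alpha$ as well as on the error law, and all three are unknown.

We make three contributions. First, we prove an oracle inequality over losses and baselines that holds for every distribution in the model of Xiao et al. with a linear contrast (Theorem 1). Second, we give an explicit rate without logarithmic factors in a neighborhood of an arbitrary error law (Theorem 2). Third, we show that this rate is minimax for every log-concave law, jointly in $\rho$ and $\alpha$ (Theorem 3).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 An Adaptive Framework for Robust Treatment Rule Estimation

### 2.1 Notation and Assumptions

We observe $3n$ copies of $(X,A,Y)$, consisting of covariates, a treatment in $\{0,1\}$ and a response. Let $\pi(X)=P(A=1\mid X)$, and let $Z=Z(X)\in\mathbb R^p$ be a known feature vector. The model is
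$$Y=\varphi_0(X)+\{A-\pi(X)\}\beta_0^{\mathsf T}Z+\epsilon. \tag{1}$$
Our only standing assumption is the following.

* **(A)** The observations are i.i.d. from (1), $\epsilon\perp A\mid X$, and $\pi$ is known.

This retains conditions (A1) and (A2) of Xiao et al. (2016). The contrast is linear, as in their distribution theory. Treatment shifts every conditional quantile by $\beta_0^{\mathsf T}Z$. Under the usual causal assumptions, the rule $1\{\beta_0^{\mathsf T}Z>0\}$ is therefore optimal at all quantile levels.

Put $U=Y-A\beta_0^{\mathsf T}Z$. Then $U\perp A\mid X$, and $U=Y$ for controls. A working baseline has the form $\gamma^{\mathsf T}B$, where $B=B(X)\in\mathbb R^q$ is known and has first coordinate 1. Write
$$R_\gamma=U-\gamma^{\mathsf T}B,\qquad \mu g=E[\pi(X)\{1-\pi(X)\}g(X,U)],\qquad \lambda_k=\frac{p+k}{n}.$$
The integer $k\in\{1,\dots,n\}$ indexes the confidence level $1-e^{-k}$. A *score* is a bounded nondecreasing function $\psi:\mathbb R\to\mathbb R$. Its positive and negative parts are $\psi_\pm$. We write $[y]_r=\max\{-r,\min(y,r)\}$, and $\|\cdot\|$ is the Euclidean norm.

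### 2.2 Existing Method: Robust Regression with a Fixed Loss

The RR($M$) estimator of Xiao et al. minimizes
$$\sum_i M\big[Y_i-\gamma^{\mathsf T}Z_i-\{A_i-\pi(X_i)\}\beta^{\mathsf T}Z_i\big].$$
If $B$ spans $Z$ and $\pi(X)Z$, its residuals at $\beta_0$ are among the $R_\gamma$. The derivative of a Lipschitz convex loss $M$ is a score.

For every score $\psi$ and every $\gamma$, the variable $\{A-\pi(X)\}\psi(R_\gamma)$ has mean zero given $X$. This is the identity behind g-estimation (Robins, 2004). The quality of the pair $(\psi,\gamma)$ depends on two quantities. One is the variance $\mu\psi^2(R_\gamma)$. The other is the signal produced by an error $v$ in the contrast,
$$\Delta_{\psi,\gamma}(v)=\mu\big|\psi(R_\gamma-v^{\mathsf T}Z)-\psi(R_\gamma)\big| .$$
Both can be estimated from the controls alone, without a pilot estimate of $\beta_0$.

### 2.3 New Proposal: Selecting the Loss and the Baseline

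Split the sample into parts $I_1,I_2,I_3$ of size $n$. Fix a numerical tolerance $\varsigma>0$, which may be arbitrarily small. The absolute constants $C_1,C_2$ below are chosen in the proof of Theorem 1.

**Step 1 (a list of baselines).** Let $\bar B$ be the mean of $B_i$ over $I_1$. For each set $S$ of controls in $I_1$, consider the linear program
$$\text{maximize }\gamma^{\mathsf T}\bar B\quad\text{subject to}\quad\gamma^{\mathsf T}B_i\le Y_i,\ \ i\in S. \tag{2}$$
Let $\Gamma_-$ be the set of minimum-norm solutions of those programs that have a solution. Define $\Gamma_+$ likewise, minimizing subject to the reversed inequalities. Let $\Gamma$ be the disjoint union of the two sets. If $\gamma\in\Gamma$ violates the corresponding inequality at $m$ controls of $I_1$, put
$$\ell(\gamma)=\log\Big\{(m+q+1)\binom{m+q}{q}\Big\}.$$

**Step 2 (selection).** There are two kinds of candidate $\theta$.

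* A *free* candidate consists of a score $\psi$ and any $\gamma\in\mathbb R^q$. For it,
$$d_{\theta,v}=|\psi(R_\gamma-v^{\mathsf T}Z)-\psi(R_\gamma)|,\quad \Psi_\theta^2=\psi^2(R_\gamma),\quad\kappa_\theta=\frac{(p+q)\log(en)}n .$$
* A *listed* candidate consists of a score $\psi$, some $\gamma\in\Gamma$ and a number $r>0$. For it,
$$d_{\theta,v}=|\psi(R_\gamma-[v^{\mathsf T}Z]_r)-\psi(R_\gamma)|,\quad \Psi_\theta^2=\psi_+^2(R_\gamma+r)+\psi_-^2(R_\gamma-r),\quad\kappa_\theta=\frac{\ell(\gamma)}n .$$

Let $\mu_2g=n^{-1}\sum_{i\in I_2}(1-A_i)\pi(X_i)g(X_i,Y_i)$, and define
$$\hat N_k(\theta)=(\lambda_k\,\mu_2\Psi_\theta^2)^{1/2}+(\lambda_k+\kappa_\theta)\|\psi\|_\infty,\qquad
\hat{\mathcal R}_k(\theta)=\sup\{\|v\|:\mu_2d_{\theta,v}\le C_2\hat N_k(\theta)\}.$$
Using only $I_1$ and $I_2$, choose $\hat\theta_k$ with $\hat{\mathcal R}_k(\hat\theta_k)\le\inf_\theta\hat{\mathcal R}_k(\theta)+\varsigma$.

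**Step 3 (confidence sets).** Let
$$T_\theta(b)=\sup_{v\in\mathbb R^p}\Big|\frac1n\sum_{i\in I_3}\{A_i-\pi(X_i)\}\operatorname{sgn}(v^{\mathsf T}Z_i)\,\psi(Y_i-A_ib^{\mathsf T}Z_i-\gamma^{\mathsf T}B_i)\Big| ,$$
and put $\mathcal C_k=\{b:T_{\hat\theta_k}(b)\le C_1\hat N_k(\hat\theta_k)\}$.

**Step 4 (the estimator).** Take $\hat\beta$ in $\bigcap_{j=k}^n\mathcal C_j$ for the least $k$ that makes this set nonempty. If there is no such $k$, take $\hat\beta=0$. The estimated rule is $1\{\hat\beta^{\mathsf T}Z>0\}$.

Several ingredients are borrowed. The list is counted by the random sampling argument of Clarkson and Shor (1989) and Clarkson (1993). The statistic $T_\theta$ is related to regression depth (Rousseeuw and Hubert, 1999) and to the balance tests of Compton and Schramm (2026). Step 4 is the device of Devroye et al. (2016).

## 3 Finite-Sample Properties

### 3.1 Oracle Inequality: Arbitrary Errors and Baseline

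For an absolute constant $C_3$, define the distance beyond which the signal of $(\psi,\gamma)$ exceeds its noise:
$$\mathcal R_k(\psi,\gamma)=\sup\Big\{\|v\|:\Delta_{\psi,\gamma}(v)\le C_3\Big[\sqrt{\lambda_k\,\mu\psi^2(R_\gamma)}+\Big(\lambda_k+\frac{(p+q)\log(en)}{n}\Big)\|\psi\|_\infty\Big]\Big\}.$$

**Theorem 1.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Under (A), for all $n,p,q$ and $1\le k\le n$, with probability at least $1-e^{-k}$, the set $\mathcal C_k$ contains both $\beta_0$ and $\hat\beta$, and*
$$\|\hat\beta-\beta_0\|\le\sup_{b\in\mathcal C_k}\|b-\beta_0\|\le\inf_{\psi,\gamma}\mathcal R_k(\psi,\gamma)+\varsigma .$$
*The infimum is over all scores $\psi$ and all $\gamma\in\mathbb R^q$.*

**Corollary 1.** *Fix $p$, $q$ and a law satisfying (A), and take $\varsigma\le1/n$. If $\mu\{v^{\mathsf T}Z\ne0\}>0$ for all $v\neq0$, then $\hat\beta-\beta_0=O_p(n^{-1/2})$. Otherwise $\beta_0$ is not identified.*

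**Remarks:**

1. Corollary 1 improves consistency to root-$n$ consistency and dispenses with conditions (A3) and (A5)–(A8) of Xiao et al. The covariates, the baseline and the error need no moments. The error law may be discrete and may depend on $X$ in any way.
2. Suppose $\Delta_{\psi,\gamma}(v)\ge a\|v\|$ near zero for some $a>0$. Since $\Delta_{\psi,\gamma}$ is nondecreasing along rays, the leading term of the bound is at most $C_3\{\lambda_k\mu\psi^2(R_\gamma)\}^{1/2}/a$. This is the sign-weighted counterpart of the sandwich formula in Theorem 5 of Xiao et al., now minimized over $(\psi,\gamma)$. The leading term contains neither $q$ nor a logarithm.
3. At every quantile level, the estimated rule loses $|\beta_0^{\mathsf T}Z|$ where it differs from the optimal rule. This loss is at most $|(\hat\beta-\beta_0)^{\mathsf T}Z|$.

### 3.2 Rates under Misspecification: Arbitrary Nominal Errors

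Explicit rates require two more conditions. The estimator does not use them.

* **(B1)** For some $K$, we have $\pi(1-\pi)\ge1/K$ and $q\le Kp$. For $V\in\{Z,B\}$ and all unit vectors $v$, we have $E(v^{\mathsf T}V)^2\ge1/K$ and $E\exp\{(v^{\mathsf T}V)^2/K\}\le2$.
* **(B2)** We have $U=\gamma_0^{\mathsf T}B+\eta+\delta$, where $\eta\sim F$ is independent of $X$, $(\eta,\delta)\perp A\mid X$, and $P(|\delta|>\rho)\le\alpha$.

Condition (B2) is a neighborhood of Prokhorov type. The term $\delta$ may depend arbitrarily on $X$ and $\eta$. It covers baseline error, departures from homoscedasticity and gross outliers.

Let $L$ be an independent variable with density $e^{-|u|}/2$. For $s>0$, let $f_s$ and $F_s$ be the density and distribution function of $\eta+sL$. Define
$$D_F(s)=\sup_{\psi}\frac{\big(s\int f_s\,d\psi\big)^2}{\int\psi^2f_s},$$
where the supremum is over nonzero scores. Thus $D_F(s)/s^2$ is the antitonic information of Feng et al. (2024), evaluated after smoothing in the spirit of Gupta et al. (2023). The choice $\psi=-1_{(-\infty,u)}$ gives
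$$\{sf_s(u)\}^2\le D_F(s)F_s(u)\quad\text{for all }u. \tag{3}$$

**Theorem 2.** *Assume (A), (B1) and (B2), with $F$ arbitrary. There are constants $C_*,C$, depending only on $K$, such that the following holds. If $s>0$, $s\ge\rho$ and $D_F(s)\ge C_*(\lambda_k+\alpha)$, then with probability at least $1-e^{-k}$,*
$$\|\hat\beta-\beta_0\|\le\sup_{b\in\mathcal C_k}\|b-\beta_0\|\le Cs\sqrt{\lambda_k/D_F(s)}+\varsigma .$$

**Remarks:**

1. No logarithm appears, even when the best score uses only the most extreme observations. This is the purpose of the list in Step 1.
2. If $F$ has a continuous density $f$, Fatou's lemma gives $\liminf_{s\to0}D_F(s)/s^2\ge(\int f\,d\psi)^2/\int\psi^2f$ for every score with $\int\psi^2f>0$. The right side is the inverse of the usual variance factor of the M-estimator with score $\psi$.
3. By (3), $D_F(s)\ge\{F[-s,s]/(2e)\}^2$. This gives the rate $s\sqrt{\lambda_k}/F[-s,s]$, which d'Orsi et al. (2021) obtained for linear regression with oblivious outliers.

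### 3.3 Minimax Optimality: Log-Concave Nominal Errors

Write $h^2(f,g)=1-\int\sqrt{fg}$. For a log-concave density $f$, not necessarily symmetric, let $H_f(s)=h(f,f(\cdot-s))$. For $0<t<1$, let $\omega_f(t)>0$ solve $H_f^2(\omega)=t$. This is the Hellinger modulus of Donoho and Liu (1991). Put
$$s_*=\max\{\rho,\ \omega_f(\lambda_k+\alpha)\},\qquad r_*=\frac{s_*\sqrt{\lambda_k}}{H_f(s_*)} .$$
Fix a law of $(X,A)$ satisfying (B1). Let $\mathcal P(f,\rho,\alpha)$ consist of the models satisfying (A) and (B2) in which $F$ has density $f$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $K$, such that the following holds for every log-concave $f$, all $\rho,\alpha\ge0$ and all $k\ge2$ with $\lambda_k+\alpha\le c$.*

*(a) Every $P\in\mathcal P(f,\rho,\alpha)$ satisfies $P(\|\hat\beta-\beta_0\|>Cr_*+\varsigma)\le e^{-k}$.*

*(b) For every estimator $\tilde\beta$, even one that knows $f,\rho,\alpha$ and $\gamma_0$, some $P\in\mathcal P(f,\rho,\alpha)$ satisfies $P(\|\tilde\beta-\beta_0\|>cr_*)>e^{-k}$. If $\alpha=0$ and the law of $X$ is nonatomic, then $\delta$ may be taken to be a function of $X$.*

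**Remarks:**

1. For $\rho\le1$ and $\lambda=\lambda_k$, the orders in some standard cases are as follows.

| Nominal errors | $H_f^2(s)$ for $s\le1$ | Minimax rate $r_*$ |
|---|---|---|
| Normal, logistic, Laplace | $s^2$ | $\sqrt\lambda$ |
| Uniform, exponential | $s$ | $\sqrt{\lambda(\lambda+\alpha+\rho)}$ |
| Gamma with fixed shape $a\in(1,2)$ | $s^a$ | $\sqrt\lambda\,(\lambda+\alpha+\rho^a)^{1/a-1/2}$ |

2. At $\rho=\alpha=0$ the rate is $\omega_f(\lambda_k)$, the benchmark of Wang and Gao (2026) and Compton and Schramm (2026). The latter also treat uniform errors plus independent Gaussian noise, and obtain up to logarithms the analogue of the second row with $\alpha=0$. Theorem 3 allows an arbitrary covariate-dependent perturbation and gives the dependence on $(\rho,\alpha)$ for every log-concave $f$.
3. For fixed $\rho$ and $\alpha$, the rate still tends to zero. Randomization turns misspecification and outliers into variance, and no bias term remains.
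4. The set $\mathcal C_k$ has valid coverage under (A) alone. The proof of (a) shows that its radius is also at most $Cr_*+\varsigma$, with the same probability, on each of these neighborhoods.

## 4 Discussion

In the model of Xiao et al., the loss and the working baseline can be learned from the control arm at the cost of a constant factor in the leading term. For log-concave nominal errors, no other method has a better rate under baseline misspecification and outliers.

The results have several limits. They keep the assumptions $\epsilon\perp A\mid X$ and known $\pi$, so the outliers in (B2) must share the treatment effect. The constants are not optimized, and we do not give an efficient algorithm for Steps 1–4. We do not know whether the logarithm in the second term of $\mathcal R_k$ can be removed under (A) alone. We also do not claim minimax optimality beyond log-concave nominal laws, where nonconvex methods can be better (Compton and Schramm, 2026).

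## Appendix A: Proofs of Finite-Sample Properties

Write $\lambda=\lambda_k$. The constants $c,C$ may change from line to line. They depend only on $K$ in Lemma 5 and in the proofs of Theorems 2 and 3, and they are absolute elsewhere. Replacing $k$ by $k+C$ in a deviation bound changes only constants. All selections are taken to be measurable.

We use the following standard results.

* **(F1)** Boolean combinations of a bounded number of half-spaces in $\mathbb R^d$ have VC dimension at most $Cd$. A class of VC dimension $V$ has at most $\sum_{j\le V}\binom mj$ traces on $m$ points.
* **(F2)** Let $W$ be bounded with $E(W\mid Z)=0$. With probability at least $1-e^{-x}$,
$$\sup_v\Big|\frac1n\sum_{i=1}^n W_i\operatorname{sgn}(v^{\mathsf T}Z_i)\Big|\le C\Big\{\sqrt{\frac{(p+x)EW^2}n}+\frac{x\|W\|_\infty}n\Big\}.$$
The expectation is bounded by Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $|W|$. The deviation bound is from Bousquet (2002).
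* **(F3)** Convolutions of log-concave functions are log-concave (Prékopa, 1973).
* **(F4)** We have $h^2\le\mathrm{TV}$, and $h^2$ is convex in each argument. If $I(g)$ is the Fisher information for location, then $H_g^2(s)\le s^2I(g)/8$. Also $\mathrm{KL}(f\|g)\le2(2+\log\|f/g\|_\infty)h^2(f,g)$ (Birgé and Massart, 1998, Lemma 5).

The first lemma is a localized form of the relative deviation inequality of Vapnik (1998). It is proved by offset symmetrization (Liang et al., 2015).

**Lemma 1.** *Let $(w_i,\xi_i)$, $i\le n$, be i.i.d. with $w_i\in[0,1]$. Put $\nu S=E\{w1_S(\xi)\}$ and $\nu_nS=n^{-1}\sum_iw_i1_S(\xi_i)$. Let $\mathcal S$ be a class of subsets of a fixed set $G$, with VC dimension at most $V$, where $V\ge1$. With probability at least $1-2e^{-x}$, every $S\in\mathcal S$ satisfies*
$$\max(\nu_nS-2\nu S,\ \nu S-2\nu_nS)\le\frac9{4n}\big\{V\log(e+2en\,\nu G/V)+x\big\}.$$

*Proof.* We bound $E\exp\{\frac49n\sup_S(\nu_nS-2\nu S)\}$. By Jensen's inequality, this can only increase if each $w_i$ is replaced by a Bernoulli variable with mean $w_i$. It can again only increase if $\nu S$ is replaced by its empirical version on an independent copy of the sample.

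Let $b_i=w_i1_S(\xi_i)\in\{0,1\}$, and let $b_i'$ be its copy. Exchanging the copies at random replaces $b_i-2b_i'$ by
$$\tfrac32\sigma_i(b_i-b_i')-\tfrac12(b_i+b_i'),$$
where the $\sigma_i$ are independent signs. Given the data, the moment generating function of this term at $4/9$ is at most $\exp\{\frac29(b_i-b_i')^2-\frac29(b_i+b_i')\}\le1$.

The required expectation is therefore at most the expected number of distinct vectors $(b_i,b_i')_{i\le n}$. The number of points with $w=1$ and $\xi\in G$ is binomial with parameters $2n$ and $\nu G$. By (F1), the expected number of vectors is at most
$$\sum_{j\le V}\frac{(2n\,\nu G)^j}{j!}\le(e+2en\,\nu G/V)^V .$$
Now apply Markov's inequality. The other difference leads to $b_i'-2b_i$, which has the same distribution. ∎

**Lemma 2.** *For every data set, $\sum_{\gamma\in\Gamma}e^{-\ell(\gamma)}\le2$.*

*Proof.* Let $\gamma\in\Gamma_-$ arise from $S$ and have $m$ violations. Consider the vectors that have a larger objective than $\gamma$, or the same objective and a smaller norm. They form a convex set that misses the feasible region of (2). By Helly's theorem, this set already misses the feasible region of some $S_0\subset S$ with $|S_0|\le q$. Hence any set of controls that contains $S_0$ and no violator also yields $\gamma$.

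Draw $t$ uniformly from $(0,1)$, and include each control independently with probability $t$. The resulting program yields $\gamma$ with probability at least $\int_0^1t^q(1-t)^m\,dt=e^{-\ell(\gamma)}$. These events are disjoint for distinct $\gamma\in\Gamma_-$. The same argument applies to $\Gamma_+$. ∎

Let $\mu_3g=n^{-1}\sum_{i\in I_3}A_i\{1-\pi(X_i)\}g(X_i,U_i)$. Under (A), both $\mu_2g$ and $\mu_3g$ have mean $\mu g$. Define $N_k(\theta)$ like $\hat N_k(\theta)$, with $\mu$ in place of $\mu_2$.

**Lemma 3.** *With probability at least $1-e^{-k}/8$, the following hold for all candidates $\theta$, all $v$ and $j=2,3$:*
$$\mu_jd_{\theta,v}\le2\mu d_{\theta,v}+CN_k(\theta),\qquad\mu d_{\theta,v}\le2\mu_jd_{\theta,v}+CN_k(\theta), \tag{4}$$
$$C^{-1}N_k(\theta)\le\hat N_k(\theta)\le CN_k(\theta). \tag{5}$$

*Proof.* For a free candidate put $\xi=v^{\mathsf T}Z$ and $r=0$. For a listed candidate put $\xi=[v^{\mathsf T}Z]_r$. For $y>0$, the sets $J_y^\pm=\{\pm\psi>y\}$ are half-lines, where we allow $\emptyset$ and $\mathbb R$. Define
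$$S_y^\pm=\{R_\gamma\in J_y^\pm\}\,\triangle\,\{R_\gamma-\xi\in J_y^\pm\},\qquad G_y^\pm=\{R_\gamma\pm r\in J_y^\pm\}.$$
Then
$$d_{\theta,v}=\sum_\pm\int_0^{\|\psi\|_\infty}1_{S_y^\pm}\,dy,\qquad\Psi_\theta^2=\sum_\pm\int_0^{\|\psi\|_\infty}2y\,1_{G_y^\pm}\,dy. \tag{6}$$
By (6), inequality (5) follows if every $G=G_y^\pm$ satisfies
$$\mu G\le4\mu_2G+C(\lambda+\kappa_\theta),\qquad\mu_2G\le4\mu G+C(\lambda+\kappa_\theta). \tag{7}$$

*Free candidates.* By (F1), all the sets $S_y^\pm$ and $G_y^\pm$ lie in one class of VC dimension at most $C(p+q)$. Lemma 1 gives the additive error $C(\lambda+\kappa_\theta)$ uniformly over this class. This proves (7), and integration in (6) proves (4).

*Listed candidates.* Condition on $I_1$ and fix $\gamma\in\Gamma$. We treat the sign $+$, as the other sign is symmetric. Call $\{R_\gamma\in J\}$ an upper set if $J$ is an upper half-line. For $l=0,1,\dots$, let $G_l$ be the union of the upper sets of $\mu$-measure at most $2^l\lambda$. Upper sets are nested, so $\mu G_l\le2^l\lambda$.

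Consider the upper sets and the sets $S_y^+$ that are contained in $G_l$. Since $\gamma$ is fixed, (F1) bounds the VC dimension of this class by $Cp$. Apply Lemma 1 with $x=k+l+\ell(\gamma)+C$. The additive error is at most
$$C\{(1+l)\lambda+\kappa_\theta\}. \tag{8}$$
By Lemma 2, these bounds hold for all $l$, $\gamma$, $j$ and both signs with the required probability.

Let $l(y)$ be the least $l\ge0$ with $\mu G_y^+\le2^l\lambda$. Since $|\xi|\le r$, we have $S_y^+\subset G_y^+\subset G_{l(y)}$. Put $y_0=(\mu\Psi_\theta^2/\lambda)^{1/2}$. Markov's inequality gives $l(y)\le1+2\log_2^+(y_0/y)$. Because $\int_0^\infty\log^+(y_0/y)\,dy=y_0$, the integral of (8) over $0<y<\|\psi\|_\infty$ is at most
$$C\{\lambda y_0+(\lambda+\kappa_\theta)\|\psi\|_\infty\}=CN_k(\theta).$$
This proves (4).

Finally, $2^{l(y)}\lambda\le2\mu G_y^+ +\lambda$, and $C(1+l)\le2^l/4+C'$ for all $l$. So (8) at $l=l(y)$ is at most $\frac12\mu G_y^+ +C''(\lambda+\kappa_\theta)$. This proves (7). ∎

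**Lemma 4.** *Let $f$ be an upper semicontinuous log-concave density with law $F$, and write $H=H_f$.*

*(a) $H$ is continuous and increases strictly on $[0,\infty)$ while it is below 1. For $a\ge0$, $H(as)\le(1+a)H(s)$. For $a\ge1$, $H^2(as)\ge\frac12\min\{aH^2(s),1\}$.*

*(b) We have $h(f,f_s)\le\sqrt5H(s)$ and $D_F(s)\ge cH^2(s)$.*

*(c) If $H^2(s)\le1/50$, then for each $u$ we have $f\ge f(u)/2$ on $[u-s,u]$ or on $[u,u+s]$. Consequently $f\le7f_s$.*

*(d) For $\rho>0$ there is a density $\chi$ on $[-\rho,\rho]$ such that $g=f*\chi$ is log-concave and $I(g)\le CH^2(\rho)/\rho^2$.*

*(e) If $H^2(s)\le1/50$, there is a log-concave density $g$ with $\mathrm{TV}(f,g)\le CH^2(s)$ and $I(g)\le CH^2(s)/s^2$.*

*Proof.* (a) Continuity follows from continuity of translation in $L_2$. By (F3), $\Phi=-\log(1-H^2)$ is convex. It is even and vanishes only at zero. This gives the monotonicity, and also $\Phi(as)\ge a\Phi(s)\ge aH^2(s)$ for $a\ge1$. The lower bound follows from $1-e^{-y}\ge\frac12\min(y,1)$. The upper bound follows from monotonicity and the triangle inequality.

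(b) Convexity and (a) give $h^2(f,f_s)\le E(1+|L|)^2H^2(s)=5H^2(s)$. By (F3), $-f_s'/f_s$ is nondecreasing, and it is bounded by $1/s$. Using it as a score gives $D_F(s)\ge s^2I(f_s)$. If $H^2(s)\le1/72$, then (a) and (F4) give
$$6H(s)\le H(72s)\le2\sqrt5H(s)+72\sqrt{D_F(s)/8},$$
which proves the claim.

Suppose instead that $H^2(s)>1/72$. The function $f-f(\cdot-s)$ changes sign once. Hence $F(u-s,u]=\mathrm{TV}(f,f(\cdot-s))>1/72$ for some $u$. Then $sf_s(u)\ge1/(144e)$, and (3) gives $D_F(s)\ge c$.

(c) Suppose that both $f(u-s)$ and $f(u+s)$ are below $f(u)/2$. Log-concavity gives $f(y+s)\le f(y)/2$ for $y\ge u$, and $f(y-s)\le f(y)/2$ for $y\le u$. Then
$$2H^2(s)\ge(1-2^{-1/2})^2\max\{F(u),1-F(u)\}>2/50,$$
a contradiction. The first claim now follows from log-concavity. It gives $f_s(u)\ge(1-e^{-1})f(u)/4\ge f(u)/7$.

(d) Take $\chi(y)=\frac{15}{16\rho}(1-y^2/\rho^2)_+^2$. It is log-concave, and $\int\chi'^2/\chi=10/\rho^2$. We have $g'(u)=\int\{f(u-y)-g(u)\}\chi'(y)\,dy$. Factor the difference of squares and apply the Cauchy–Schwarz inequality to get
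$$g'(u)^2\le4g(u)\int\big\{\sqrt{f(u-y)}-\sqrt{g(u)}\big\}^2\,\frac{\chi'(y)^2}{\chi(y)}\,dy .$$
Convexity gives $h(f(\cdot-y),g)\le H(2\rho)\le3H(\rho)$ for $|y|\le\rho$. Divide by $g(u)$ and integrate.

(e) We use the least favorable density of Huber (1964). Let $b$ maximize $f(y)e^{y/s}$, with $b=\infty$ if there is no maximizer. Let $a$ maximize $f(y)e^{-y/s}$, with $a=-\infty$ if there is none. Then $a\le b$. Let $\bar f=f$ on $[a,b]$, and continue it by $f(b)e^{-(y-b)/s}$ on the right and $f(a)e^{-(a-y)/s}$ on the left. Then $\bar f\ge f$, and $\log\bar f$ is concave and $(1/s)$-Lipschitz.

If $b$ is finite, then $f\le f(b)/e$ on $[b+s,\infty)$. By (c), $f\ge f(b)/2$ on $[b-s,b]$. Comparing this interval with its translate by $2s$ gives $sf(b)\le CH^2(2s)\le CH^2(s)$. The same bound holds at $a$. Hence $\int\bar f\le1+CH^2(s)$.

Put $g=\bar f/\int\bar f$. Then $\mathrm{TV}(f,g)\le CH^2(s)$, so $H_g(s)\le H(s)+2h(f,g)\le CH(s)$. To the right of the mode,
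$$g(y+s)\le g(y)e^{-s|(\log g)'(y)|},\qquad s|(\log g)'(y)|\le1 .$$
The symmetric inequality holds to the left. Together they give $H_g^2(s)\ge cs^2I(g)$, which completes the proof. ∎

**Lemma 5.** *Assume (B1), $k\ge2$ and $\lambda\le c$. Let $U$ be independent of $(X,A)$ with a known log-concave density $g$. If $r>0$ and $H_g^2(r)\le\lambda$, then every estimator satisfies*
$$\sup_{\beta_0}P(\|\tilde\beta-\beta_0\|>cr)\ge\tfrac14e^{-k/4}>e^{-k}.$$

*Proof.* Put $s=c_1r$, with $c_1$ small. Lemma 4(a) gives $H_g^2(s)\le2c_1\lambda$.

Suppose $p\le2k$. Compare $\beta_0=0$ with a vector of norm $s$. By Lemma 4(a) and (B1), the squared Hellinger distance for one observation is $h^2\le Cc_1k/n$. Le Cam's inequality says that every test based on $3n$ observations has an error probability of at least $\frac14(1-h^2)^{6n}$. This is at least $\frac14e^{-k/4}$ for small $c_1$.

Suppose $p>2k$. The ball of radius $s$ contains $2^p$ points at mutual distance at least $s/2$. As a reference law, let $Y$ be independent of $(X,A)$ with the Laplace-smoothed density $g_s$. Lemma 4(a)–(c) gives, for every $a\in\mathbb R$,
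$$g(\cdot-a)/g_s\le7e^{|a|/s},\qquad h(g(\cdot-a),g_s)\le(1+\sqrt5+|a|/s)H_g(s).$$
Take $a=A\beta_0^{\mathsf T}Z$ and use (F4) and (B1). The Kullback–Leibler divergence of each sample law from the reference law is then at most $CnH_g^2(s)\le Cc_1p$. Fano's inequality bounds the error probability below by $1-(Cc_1p+\log2)/(p\log2)$. This is at least $1/2$ for small $c_1$, since $p>4$.

In both cases, an estimate within $s/5$ of $\beta_0$ identifies the hypothesis. ∎

**Proof of Theorem 1.** Given $I_1$ and $I_2$, the candidate $\hat\theta_k$ is fixed. Apply (F2) with $W=\{A-\pi(X)\}\psi(R_\gamma)$, for which $EW^2=\mu\psi^2(R_\gamma)\le\mu\Psi_{\hat\theta_k}^2$. With probability at least $1-e^{-k}/8$, we obtain $T_{\hat\theta_k}(\beta_0)\le CN_k(\hat\theta_k)$.

Let $\mathcal E_k$ be the intersection of this event with that of Lemma 3. By (5), $\beta_0\in\mathcal C_k$ on $\mathcal E_k$ if $C_1$ is a large enough absolute constant.

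On $\mathcal E_k$, let $b=\beta_0+v\in\mathcal C_k$ and $\theta=\hat\theta_k$. Take the direction $v$ in the sums defining $T_\theta(\beta_0)$ and $T_\theta(b)$, and subtract. The control terms cancel. Since $\psi$ is nondecreasing, the difference equals
$$\frac1n\sum_{i\in I_3}A_i\{1-\pi(X_i)\}\big|\psi(R_{\gamma,i})-\psi(R_{\gamma,i}-v^{\mathsf T}Z_i)\big|\ \ge\ \mu_3d_{\theta,v}.$$
Thus $\mu_3d_{\theta,v}\le2C_1\hat N_k(\theta)$. By (4) and (5),
$$\mu_2d_{\theta,v}\le4\mu_3d_{\theta,v}+CN_k(\theta)\le C_2\hat N_k(\theta)$$
for a large enough absolute constant $C_2$. Hence $\|v\|\le\hat{\mathcal R}_k(\hat\theta_k)$.

For any candidate $\theta$ and any $v$, (4) and (5) also show that $\mu_2d_{\theta,v}\le C_2\hat N_k(\theta)$ implies $\mu d_{\theta,v}\le C_3N_k(\theta)$, with $C_3$ absolute. Therefore, on $\mathcal E_k$,
$$\sup_{b\in\mathcal C_k}\|b-\beta_0\|\le\inf_\theta\,\sup\{\|v\|:\mu d_{\theta,v}\le C_3N_k(\theta)\}+\varsigma. \tag{9}$$

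The event $\bigcap_{j\ge k}\mathcal E_j$ fails with probability at most $\sum_{j\ge k}e^{-j}/4\le e^{-k}/2$. On this event, $\beta_0\in\bigcap_{j\ge k}\mathcal C_j$, so Step 4 gives $\hat\beta\in\mathcal C_k$. Restricting the infimum in (9) to free candidates proves the theorem. ∎

**Proof of Corollary 1.** Take $\psi=\tanh$ and $\gamma=0$. We have $|\tanh(u-y)-\tanh u|\ge e^{-2}\operatorname{sech}^2(u)\min(|y|,1)$. Therefore
$$\Delta_{\psi,0}(v)\ge e^{-2}\min(\|v\|,1)\inf_{\|w\|=1}\mu\{\operatorname{sech}^2(U)\min(|w^{\mathsf T}Z|,1)\}.$$
The infimum is positive, because the function of $w$ is positive and continuous on the sphere. So $\mathcal R_k(\psi,0)=O(n^{-1/2})$ for each fixed $k$, and Theorem 1 applies.

If instead $\mu\{v^{\mathsf T}Z\ne0\}=0$ for some $v\ne0$, then $\{A-\pi(X)\}v^{\mathsf T}Z=0$ almost surely. Model (1) then also holds with $\beta_0+v$. ∎

**Proof of Theorem 2.** Write $D=D_F(s)$. We construct a listed candidate and apply (9). The constant $C_*$ is chosen last.

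*Step 1: a bounded score.* Let $\Lambda=\min(F_s,1-F_s)$. Since $f_s(u+y)\ge e^{-|y|/s}f_s(u)$, we have $sf_s\le\Lambda$. For every score and $0<a\le1/2$,
$$\int\min(\Lambda,a)\,d\psi=\int_{F_s>1-a}\psi f_s-\int_{F_s<a}\psi f_s\le\Big(2a\int\psi^2f_s\Big)^{1/2}. \tag{10}$$
Taking $a=1/2$ shows that $D\le1$.

Choose $\psi$ with $\int\psi^2f_s=1$ and $s\int f_s\,d\psi\ge\frac34\sqrt D$. Let $\mathcal G=\{u:sf_s(u)\ge D/32\}$, a compact set. By (10) with $a=D/32$, its complement contributes at most $\sqrt D/4$. So $s\int_{\mathcal G}f_s\,d\psi\ge\sqrt D/2$.

Let $t$ minimize $\Lambda$ over $\mathcal G$, and put $\tau=\Lambda(t)\ge D/32$. We assume $F_s(t)=\tau$. The other case follows by reflection, with $\Gamma_+$ in place of $\Gamma_-$.

Monotonicity gives $\psi^2\Lambda\le1$. Hence $\bar\psi=[\psi]_{\sqrt{2/\tau}}$ agrees with $\psi$ on the open set $\{\Lambda>\tau/2\}\supset\mathcal G$. Thus
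$$\int\bar\psi^2f_s\le1,\qquad s\int f_s\,d\bar\psi\ge\frac{\sqrt D}2,\qquad\|\bar\psi\|_\infty\le\sqrt{\frac2\tau}\le\frac8{\sqrt D}. \tag{11}$$

*Step 2: an interval with little mass below it.* Let $W_j=(t+(j-1)s,\,t+js]$ for $j\in\mathbb Z$. Since
$$D/32\le sf_s(t)\le\frac e2\sum_je^{-|j|}F(W_j),$$
some $j$ has $F(W_j)\ge cDe^{|j|/2}\ge c'D(1+j^2)^2$.

By (3), $\sqrt{F_s}$ is Lipschitz with constant $\sqrt D/(2s)$. Also $F\le2F_s$ and $D\le32\tau$. Hence $F(t+js)\le C\tau(1+j^2)$. Comparing the two bounds gives $1+j^2\le C\tau/D$. With $W=W_j$ and $u_0=t+js$, we obtain
$$F(W)\ge cD,\qquad F(u_0)\le C\tau^2/D. \tag{12}$$

*Step 3: a good baseline in the list.* Let $\gamma^*$ be $\gamma_0$ with $u_0-2s$ added to its intercept. Call observation $i$ clean if $|\delta_i|\le s$. A clean observation with $\eta_i\in W$ has $0<R_{\gamma^*,i}\le3s$. A clean observation with $R_{\gamma^*,i}<0$ has $\eta_i\le u_0$.

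By (B1), $E|v^{\mathsf T}B|\ge c$ for unit vectors $v$. We also have $E(v^{\mathsf T}B)_+=(E|v^{\mathsf T}B|+v^{\mathsf T}EB)/2$. By the Paley–Zygmund inequality, there is therefore $c_0>0$ such that $P(v^{\mathsf T}B\ge c_0)\ge c_0$ for every unit $v$ with $v^{\mathsf T}EB\ge-c_0$.

If $C_*$ is large, the following hold together in $I_1$ with probability at least $1-e^{-k}/2$.

1. We have $\|\bar B-EB\|\le c_0$. This follows from sub-Gaussian concentration, since $q\le Kp$ and $\lambda\le1/C_*$.
2. For every unit $v$ with $v^{\mathsf T}EB\ge-c_0$, at least $cnD$ controls have $\eta_i\in W$ and $v^{\mathsf T}B_i\ge c_0$. Indeed, $\eta\perp(X,A)$, so each of these events has probability at least $cF(W)$. Lemma 1 with $G=\{\eta\in W\}$ has additive error at most $C\{\lambda+\sqrt{\lambda F(W)}\}$. By (12), this is a small multiple of $F(W)$.
3. At most $Cn(\alpha+\lambda)\le CnD/C_*$ observations are not clean, and at most $Cn\{F(u_0)+\lambda\}$ have $\eta_i\le u_0$. This is Bernstein's inequality.

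Work on this event. For each unit $v$ with $v^{\mathsf T}\bar B\ge0$, some clean control has $\eta_i\in W$ and $v^{\mathsf T}B_i\ge c_0$.

Let $S$ be the set of controls in $I_1$ with $R_{\gamma^*,i}\ge0$. Then $\gamma^*$ is feasible in (2). Suppose $\gamma^*+w$ is feasible and $w^{\mathsf T}\bar B\ge0$, with $w\ne0$. The control just found for $v=w/\|w\|$ lies in $S$, so $c_0\|w\|\le w^{\mathsf T}B_i\le3s$. Hence the maximum in (2) is attained, and $\Gamma_-$ contains a vector $\gamma=\gamma^*+w$ with $\|w\|\le Cs$.

All violations of $\gamma$ lie outside $S$. By item 3 and (12), their number is $m\le Cn\tau^2/D$. Since $q/n\le K\lambda$ and $\lambda\le D\le32\tau$,
$$\frac{\ell(\gamma)}n\le\frac{Cq}n\log\Big(e+\frac mq\Big)\le\frac{Cq}n\Big\{1+\Big(\frac mq\Big)^{1/4}\Big\}\le C\sqrt{\lambda\tau}. \tag{13}$$

*Step 4: signal and noise.* Put $\phi(u)=E\bar\psi(u+sL)$. The form of the Laplace density and Jensen's inequality give
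$$\phi'(u+y)\ge e^{-|y|/s}\phi'(u),\qquad\phi^2(u+y)\le e^{|y|/s}E\bar\psi^2(u+sL). \tag{14}$$
By (11), $E\phi'(\eta)=\int f_s\,d\bar\psi\ge\sqrt D/(2s)$ and $\|\phi'\|_\infty\le8/(s\sqrt D)$.

Let $\theta$ be the listed candidate with score $\phi(\cdot+u_0-2s)$, baseline $\gamma$ and $r=s$. Its score at $R_\gamma+y$ is $\phi(\eta+\delta-w^{\mathsf T}B+y)$. Split according to whether the observation is clean. Then (11), (14) and (B1) give
$$\mu\Psi_\theta^2\le2e^2Ee^{|w^{\mathsf T}B|/s}+128\alpha/D\le C .$$
Together with (11) and (13), this yields $N_k(\theta)\le C\sqrt\lambda$.

For any $v$, the event $\{|v^{\mathsf T}Z|\ge c\|v\|,\ |w^{\mathsf T}B|\le Cs\}$ has probability at least some $c_2>0$. This follows from the Paley–Zygmund and Chebyshev inequalities. The event is independent of $\eta$. On it, (14) shows that a clean observation has $d_{\theta,v}\ge c\min(\|v\|,s)\phi'(\eta)$. Therefore
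$$\mu d_{\theta,v}\ge c\min(\|v\|,s)\Big(\frac{c_2\sqrt D}{2s}-\frac{8\alpha}{s\sqrt D}\Big)\ge c\sqrt D\min(\|v\|/s,1),$$
where the last step uses $\alpha\le D/C_*$.

Since $\lambda\le D/C_*$, the inequality $\mu d_{\theta,v}\le C_3N_k(\theta)$ forces $\|v\|\le Cs\sqrt{\lambda/D}$. Now apply (9). The event $\bigcap_{j\ge k}\mathcal E_j$ and the event of Step 3 each fail with probability at most $e^{-k}/2$. ∎

**Proof of Theorem 3.** Write $H=H_f$ and $\omega=\omega_f$.

(a) We have $H^2(s_*)\ge\lambda+\alpha$. Take $s=as_*$ with $a\ge1$. By Lemma 4(a) and (b),
$$D_F(s)\ge c\min\{a(\lambda+\alpha),1\},\qquad D_F(s)\ge cH^2(s_*).$$
Choose $a$ as a large constant, and then require $\lambda+\alpha\le1/a$. The first inequality verifies the hypothesis of Theorem 2. The second turns its conclusion into the bound $Cr_*+\varsigma$.

(b) We may take $\gamma_0=0$. Lemma 4(a) gives $\omega(2t)\le4\omega(t)$ for $t\le1/4$. Hence
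$$r_*\le4\max\Big\{\omega(\lambda),\ \frac{\rho\sqrt\lambda}{H(\rho)},\ \omega(\alpha)\sqrt{\frac\lambda\alpha}\Big\},$$
where the second term is omitted if $\rho=0$ and the third if $\alpha=0$. For each term we apply Lemma 5 to a submodel of $\mathcal P(f,\rho,\alpha)$.

For the first term, take $\delta=0$, $g=f$ and $r=\omega(\lambda)$.

For the second, let $\delta$ be independent of $(X,A,\eta)$ with the density $\chi$ of Lemma 4(d), and take $g=f*\chi$. By (F4), $r=\{8\lambda/I(g)\}^{1/2}$ satisfies $H_g^2(r)\le\lambda$. By Lemma 4(d), $r\ge c\rho\sqrt\lambda/H(\rho)$.

For the third, apply Lemma 4(e) with $s=c_3\omega(\alpha)$. Lemma 4(a) gives $H^2(s)\le2c_3\alpha$. For small $c_3$ we obtain a log-concave $g$ with $\mathrm{TV}(f,g)\le\alpha$ and $I(g)\le C\alpha/\omega(\alpha)^2$. A maximal coupling writes $U\sim g$ as $\eta+\delta$ with $P(\delta\ne0)\le\alpha$. Again take $r=\{8\lambda/I(g)\}^{1/2}$, which is at least $c\,\omega(\alpha)\sqrt{\lambda/\alpha}$.

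Finally, let $\alpha=0$ and let the law of $X$ be nonatomic. Only the second submodel needs to change. Partition the covariate space into $J$ cells of equal probability. Let $\delta(\cdot)$ be constant on each cell, with values drawn independently from $\chi$. Whenever the $X_i$ fall in distinct cells, the resulting mixture has the same conditional law as the second submodel. The two sample laws therefore differ by at most $(3n)^2/J$ in total variation, for every $\beta_0$. For large $J$ this is less than $\frac14e^{-k/4}-e^{-k}$. By Lemma 5, some $\beta_0$ and some realization of $\delta(\cdot)$ then give an error probability above $e^{-k}$. ∎

## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.

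Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Clarkson, K. L. (1993). A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete Comput. Geom.* 10.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

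Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2021). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *COLT*.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

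Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statist. Sci.* 17.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Xiao, W., Zhang, H. H. and Lu, W. (2016). Robust regression for optimal individualized treatment rules. arXiv:1604.03648.
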